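\documentclass[12pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Cov}{Cov}

\title{\textbf{Sampling Risk and the Littlestone Dimension}}
\author{Claude}
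\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The welfare of a policy learned from an experiment depends on which sample was drawn. How small can this sampling risk be made, by any algorithm with small expected regret? We answer the question for policy classes of finite VC dimension, whenever the best policy improves on treating no one by a fixed amount. The answer is governed by the Littlestone dimension $L$, a parameter from adversarial online learning. With $n$ observations, regret budget $r$, bounded VC dimension, and $L\geq2$, the least worst-case standard deviation of welfare has order
\[
\frac1{nr}+\min\left\{\frac{L}{nr},\,n^{-3/4}\right\},
\]
with no logarithmic gap. At a fixed budget there are therefore two rates: $n^{-1}$ for classes that can be learned online, and $n^{-3/4}$ for all others, including cutoff rules and linear scores. A stable welfare maximizer attains the first rate. A rescaled form of policy-vote bagging attains the second. We also obtain the minimax risk-aware regret at every price of risk.
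\end{abstract}

\section{Introduction}\label{sec:intro}

Two researchers who run the same experiment and apply the same algorithm will recommend different policies. The population is better off under one recommendation than under the other, for no reason except the draw of the sample. \citet{bos} call this variation sampling risk, and ask how it should be traded against expected welfare. They show that stable algorithms have limited sampling risk, and they propose policy-vote bagging as a way to obtain stability. Their bounds on the standard deviation of welfare under bagging are of order $n^{-1/2}$ at best. They leave largely open what other algorithms could achieve.

This paper determines the limit. We fix a class of candidate policies and a budget $r$ for expected regret, and we minimize the worst-case standard deviation of welfare over all algorithms that respect the budget. We require that the program be worth running: some policy in the class must improve on treating no one by a fixed amount. Treatment effects and the covariate distribution are otherwise arbitrary, apart from a bound on outcomes.

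Our first contribution is to identify the feature of the policy class that controls sampling risk. Expected regret is controlled by the VC dimension. Sampling risk is controlled by the Littlestone dimension $L$, which counts the mistakes an adversary can force on a learner who must make decisions one at a time. If $L$ is finite, the least standard deviation has order $L/(nr)$ in large samples. If $L$ is infinite, it has order $n^{-3/4}$. The second case already includes the choice of a single income cutoff. There, enlarging the regret budget reduces sampling risk until the budget reaches order $n^{-1/4}$. Further increases, up to a fixed constant, leave the rate unchanged.

The Littlestone dimension is unexpected here because the observations are independent and nothing is decided sequentially. It appears because an algorithm with very low sampling risk behaves like an online learner. When a small treatment effect is introduced in a new group, expected welfare responds as though the algorithm had committed to a decision for that group before seeing the effect. An adversary can then introduce effects one group at a time and collect regret from each.

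Our second contribution is a pair of algorithms that attain the limit. One multiplies the bagged policy by a scalar computed from its in-bag and out-of-bag welfare. The other maximizes empirical welfare over a rounded version of the policy class. Both hedge: they adjust treatment probabilities slightly for people who clearly benefit, in a way that offsets sampling errors made elsewhere. We show that some adjustment of this kind is necessary.

\subsection{Related work}

Expected regret is the standard criterion in statistical treatment choice \citep{manski}, and its minimax rate over a class of VC dimension $d$ is $\sqrt{d/n}$ \citep{kt,aw}. Preferences over the sampling distribution of welfare are studied by \citet{mt07,mt23} and \citet{klq}. Our starting point is \citet{bos}, from whom we take the variance criterion and policy-vote bagging. Their sharpness theorem concerns bagging only. Their benchmark over all algorithms uses two populations for which a policy with zero variance is rate optimal, so it places no lower bound on sampling risk.

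Stability originates as a tool for bounding generalization error \citep{be}. Recent work gives stability guarantees for ensembles \citep{sbw,bs} and quantifies the accuracy that stability costs \citep{clb}. Stability alone does not reveal our dichotomy, since bagging with a fixed bag size has stability of order $1/n$ for every class. Our analysis of stable maximizers adapts the second-moment argument of \citet{fv} and the centering of \citet{kz}, who obtain fast rates under a Bernstein condition. \citet{chatterjee} and \citet{vdgw} prove concentration of the error of particular empirical risk minimizers. We optimize concentration over all algorithms.

Finite Littlestone dimension characterizes online learnability \citep{littlestone,bps}. It also characterizes private learnability and global stability \citep{almm,blm}. Those properties restrict the distribution of the learned rule itself. Our criterion restricts only the variance of one number, its welfare, and the dependence on $L$ is linear in both the upper and the lower bound. To our knowledge this characterization is new. For the upper bound we combine the martingale inequality of \citet{alon} with the renorming method of \citet{pisier}, which \citet{sst} use to construct regularizers for online learning.

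Our lower bound uses the first two information inequalities of \citet{bhatt}, together with an integration by parts in the style of the van Trees inequality \citep{gl}. \citet{dsh} use information inequalities to show that bias-variance tradeoffs in estimation are unavoidable. The additional step here is to repeat a local inequality along a path of populations chosen in response to the algorithm.

Section~\ref{sec:setting} defines the problem. Section~\ref{sec:main} states the characterization and its consequences. Section~\ref{sec:algorithms} presents the algorithms, and Section~\ref{sec:lower} presents the lower bounds. Section~\ref{sec:discussion} discusses scope. Proofs are in Appendices~\ref{app:main}--\ref{app:lower}.

\section{The least attainable sampling risk}\label{sec:setting}

We describe the experiment, the quantity to be minimized, and two measures of the size of a policy class.

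\subsection{Data setting}

A population $P$ is a joint law of covariates $X\in\cX$ and potential outcomes $Y(0),Y(1)$, where $\cX$ is a Borel subset of a Euclidean space. The sample $S=(S_1,\ldots,S_n)$ consists of independent observations $S_i=(X_i,D_i,Y_i)$ with $Y_i=Y_i(D_i)$. A policy is a map $G:\cX\to[0,1]$ giving treatment probabilities. We measure its welfare relative to treating no one:
\[
W(G)=\E[\{Y(1)-Y(0)\}G(X)].
\]
The benchmark is $W^\star=\sup_{\pi\in\Pi}W(\pi)$, where $\Pi$ is a countable class of Borel policies with values in $\{0,1\}$. Countability serves only to ensure measurability. Throughout, $\Delta\in(0,1/4]$ is fixed.

\begin{assumption}[Experiment and stakes]\label{ass:main}
The design and the population satisfy:
\begin{enumerate}[label=(\roman*),leftmargin=2.1em]
\item Bounded outcomes: $|Y(0)|\leq1/2$ and $|Y(1)|\leq1/2$.
\item Balanced randomization: $D$ is a fair coin, independent of $\{X,Y(0),Y(1)\}$.
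\item Positive stakes: $W^\star\geq\Delta$.
\end{enumerate}
\end{assumption}

Let $\cP$ collect the populations satisfying Assumption~\ref{ass:main}. Part (iii) is not a margin condition. It allows a large share of the population to have effects arbitrarily close to zero, and it allows many policies to be tied. Proposition~\ref{prop:hedge} shows what happens without it.

The score $\xi=2(2D-1)Y$ lies in $[-1,1]$ and satisfies $W(G)=\E\{\xi G(X)\}$. For a set $I$ of indices, write $\widehat W_I(G)=|I|^{-1}\sum_{i\in I}\xi_iG(X_i)$. Our upper bounds use only that the score is bounded and unbiased. After rescaling, they apply to any known propensity bounded away from zero and one.

\subsection{The researcher's problem}

An algorithm $A$ maps samples to policies, with $(S,x)\mapsto\{A(S)\}(x)$ universally measurable. Its output need not belong to $\Pi$. Internal randomization cannot help, because averaging the output over the random seed preserves mean welfare and does not increase its variance. Write
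\[
Z_A=W\{A(S)\},\qquad R_P(A)=W^\star-\E_P(Z_A),\qquad \sd_P(Z_A)=\V_P(Z_A)^{1/2}.
\]

\begin{definition}[Least sampling risk]
For a regret budget $r>0$,
\[
\sigma_n(r)=\inf\Bigl\{\sup_{P\in\cP}\sd_P(Z_A):\ \sup_{P\in\cP}R_P(A)\leq r\Bigr\},
\]
where the infimum is over all algorithms.
\end{definition}

\subsection{Two dimensions of a policy class}

The VC dimension and the Littlestone dimension are the width and the depth of the same object.

\begin{definition}[Trees]\label{def:tree}
Every nonempty class of binary policies admits a $(k,0)$-tree. For $\ell\geq1$, a class admits a $(k,\ell)$-tree if there are points $x_1,\ldots,x_k$ such that, for every $b\in\{0,1\}^k$, the subclass with $\pi(x_j)=b_j$ for all $j$ admits a $(k,\ell-1)$-tree.

The VC dimension $d$ of $\Pi$ is the supremum of $k$ such that $\Pi$ admits a $(k,1)$-tree. The Littlestone dimension $L$ is the supremum of $\ell$ such that $\Pi$ admits a $(1,\ell)$-tree.
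\end{definition}

Always $d\leq L$, and the gap can be infinite. Cutoff rules on a grid of $N$ values have $d=1$ and $L=\lfloor\log_2(N+1)\rfloor$, since a tree is a bisection search for the cutoff. Cutoff rules on an interval have $d=1$ and $L=\infty$. Trees of general width correspond to the op-ranks of \citet{gh}.

We write $a\lesssim b$ when $a\leq Cb$, and $a\asymp b$ when also $b\lesssim a$. Unless stated otherwise, $C$ depends only on $\Delta$.

\section{The central role of the Littlestone dimension}\label{sec:main}

\subsection{Main result}

The following bounds hold in finite samples, uniformly over policy classes.

\begin{theorem}[Least sampling risk]\label{thm:main}
There are constants $c_0,C_0>0$, depending only on $\Delta$, with the following property. For every class $\Pi$ with $d<\infty$ and $2\leq L\leq\infty$, and all $n$ and $r$ with $C_0\sqrt{d/n}\leq r\leq c_0$,
\[
\frac{\sqrt d}{nr}+\min\left\{\frac L{nr},\frac1{n^{3/4}}\right\}
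\ \lesssim\ \sigma_n(r)\ \lesssim\
\frac{\sqrt d}{nr}+\min\left\{\frac L{nr},\frac{d^{1/4}}{n^{3/4}}\right\}.
\]
\end{theorem}

The theorem covers budgets from the minimax regret rate up to a constant. For bounded $d$, the two sides match in $n$, $r$, and $L$ simultaneously. At the smallest budget, both have order $n^{-1/2}$ for every $d$. Rate-optimal regret is therefore compatible with a sampling risk that does not grow with the complexity of the class. As the budget increases, sampling risk falls, and the Littlestone dimension determines how far.

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
Fix a class as in Theorem~\ref{thm:main} and a budget $r\in(0,c_0]$. For all sufficiently large $n$:
\begin{enumerate}[label=(\roman*),leftmargin=2.1em]
\item If $L<\infty$, then $\sigma_n(r)\asymp L/(nr)$.
\item If $L=\infty$, then $n^{-3/4}\lesssim\sigma_n(r)\lesssim d^{1/4}n^{-3/4}$.
\end{enumerate}
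In particular, $L$ is finite if and only if $\sigma_n(r)=o(n^{-3/4})$.
\end{corollary}

No class has a rate strictly between the two. The constants in part (i) do not depend on the class, so $nr\sigma_n(r)$ recovers the Littlestone dimension up to a constant factor. Familiar policy classes fall under part (ii), and for them the dependence on dimension is also sharp.

\begin{example}[Cutoff rules and linear scores]\label{ex:linear}
Let $\cX=\mathbb R^p$. Let $\Pi$ consist of the rules $\1\{x_j\leq c_j\text{ for all }j\}$, or of the rules $\1\{\beta^\top x\leq c\}$, with rational parameters. For $n$ and $r$ as in Theorem~\ref{thm:main},
\[
\sigma_n(r)\asymp\frac{\sqrt p}{nr}+\frac{p^{1/4}}{n^{3/4}}.
\]
\end{example}

In this example, the product of regret and sampling risk has order $\sqrt p/n$ along the frontier, until the budget reaches $(p/n)^{1/4}$. Beyond that point the frontier is flat up to constants.

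\begin{remark}[Classification]
If $\xi\in\{-1,1\}$ is a label, the test error of the randomized classifier $G$ is $\Pp(\xi=1)-W(G)$. Our lower bounds use only such scores. Theorem~\ref{thm:main} therefore also describes the least variability of test error across training sets in agnostic binary classification, when the best classifier beats the constant negative prediction by $\Delta$.
\end{remark}

\subsection{Risk-aware regret}

\citet{bos} evaluate an algorithm by its risk-aware regret $R_P(A)+\rho\V_P(Z_A)$, where $\rho$ is the price of sampling risk. We obtain the minimax value of this criterion at every price.

\begin{corollary}[Minimax risk-aware regret]\label{cor:ra}
Let $d<\infty$ and $2\leq L\leq\infty$. For all $n\geq1$ and $\rho>0$,
\[
\inf_A\sup_{P\in\cP}\{R_P(A)+\rho\V_P(Z_A)\}\asymp\min\{1,b_n(\rho)\},
\]
where
\[
b_n(\rho)=\frac1{\sqrt n}+\left(\frac\rho{n^2}\right)^{1/3}+\min\left\{\left(\frac{\rho L^2}{n^2}\right)^{1/3},\frac\rho{n^{3/2}}\right\}.
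\]
The constants depend only on $d$ and $\Delta$.
\end{corollary}

A variance bound of order $1/n$ makes risk-aware regret vanish when $\rho=o(n)$. The corollary gives the exact conditions for a fixed class. They are $\rho=o(n^2)$ if $L$ is finite, and $\rho=o(n^{3/2})$ if $L$ is infinite.

\section{Two concrete algorithms}\label{sec:algorithms}

Both algorithms rely on one cancellation. The welfare of a learned policy equals its estimated welfare minus the error in that estimate. When estimated welfare is a maximum, the envelope theorem suggests that an observation moves these two terms by nearly the same amount. Each term fluctuates at rate $n^{-1/2}$, but their difference can fluctuate much less.

\subsection{Hedged bagging}

Fix a bag size $m\leq n/2$. For each $I\subset\{1,\ldots,n\}$ of size $m$, let $\widehat\pi_I$ be the first maximizer of $\widehat W_I$ in a fixed enumeration of $\Pi$. With $\E_I$ denoting the average over all such bags, define
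\[
\widehat G=\E_I(\widehat\pi_I),\qquad
T=\E_I\{\widehat W_I(\widehat\pi_I)\},\qquad
O=\E_I\{\widehat W_{I^c}(\widehat\pi_I)\}.
\]
Here $\widehat G$ is complete policy-vote bagging, with empirical welfare maximizers casting the votes. The statistics $T$ and $O$ are its in-bag and out-of-bag welfare. Let $\varepsilon=K\sqrt{d/m}$, where $K\geq1$ is the universal constant in the maximal inequality \eqref{eq:maximal}. \emph{Hedged bagging} recommends
\[
A_m^{\mathrm H}(S)=\lambda\widehat G,\qquad\text{where $\lambda\in[0,1]$ minimizes }|\lambda O-(T-2\varepsilon)|,
\]
with $\lambda=1$ if $O=0$. It scales all treatment probabilities so that out-of-bag welfare sits a fixed distance below the in-bag value $T$.

\begin{theorem}[Upper bound for hedged bagging]\label{thm:bagging}
Suppose $1\leq d<\infty$, $m\leq n/2$, and $\varepsilon\leq\Delta/8$. For every $P\in\cP$,
\[
R_P(A_m^{\mathrm H})\lesssim\sqrt{\frac dm},\qquad
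\sd_P(Z_{A_m^{\mathrm H}})\lesssim\frac{\sqrt m}n+\sqrt{\frac d{mn}}.
\]
\end{theorem}

The first term in the standard deviation comes from interactions between observations that share a bag. The second reflects the optimism of in-bag welfare, which has size $\sqrt{d/m}$ and does not cancel. The terms balance at $m\asymp\sqrt{dn}$, where the standard deviation is at most of order $d^{1/4}n^{-3/4}$.

\subsection{A stable welfare maximizer}

Bagging smooths the maximum by an amount that depends on the population. A finite Littlestone dimension allows a single smoothing that works for all populations. We use it to construct a policy that is both stable and, with overwhelming probability, an exact maximizer of empirical welfare over a fixed convex set. Appendix~\ref{app:stable} gives the construction.

\begin{theorem}[Upper bound for Littlestone classes]\label{thm:stable}
Suppose the Littlestone dimension of $\Pi$ is at most $L$, where $1\leq L<\infty$. For every $\delta\in(0,1/2]$ and $n\geq1$, there is an algorithm $A$ such that, for every $P\in\cP$,
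\[
R_P(A)-\delta\lesssim\frac L{n\delta},\qquad \sd_P(Z_A)\lesssim\frac L{n\delta}.
\]
Replacing one observation changes each of its treatment probabilities by at most $\gamma\lesssim L/(n\delta)$.
\end{theorem}

For a general algorithm with stability $\gamma$, Theorem~1 of \citet{bos} bounds the standard deviation by $\sqrt n\gamma/2$. Exact maximization removes the factor $\sqrt n$.

\begin{remark}[Known covariate distribution]
If the law $P_X$ of $X$ is known, one can replace $\Pi$ by an $L_1(P_X)$ cover of radius $r/4$. The cover has log-cardinality, and hence Littlestone dimension, at most of order $d\log(1/r)$ \citep[Theorem~2.6.4]{vdvw}. For fixed $r\leq\Delta$, Theorem~\ref{thm:stable} with stakes $\Delta/2$ and $\delta=r/2$ then gives regret at most $r$ and standard deviation $O(1/n)$ for large $n$. The rate $n^{-3/4}$ is thus a cost of not knowing the covariate distribution.
\end{remark}

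\section{Lower bounds and optimality}\label{sec:lower}

The lower bounds hold even when the class is correctly specified. Let $\cP^\circ\subset\cP$ contain the finitely supported populations in which $W^\star\geq1/4$ and some member of $\Pi$ is optimal among all policies.

\begin{theorem}[Lower bound for all algorithms]\label{thm:lower}
Suppose that, for some $x_0$, the class $\{\pi\in\Pi:\pi(x_0)=1\}$ admits a $(k,\ell)$-tree with $1\leq k\leq n$ and $\ell\geq1$. Let $0<r\leq1/64$. If $R_P(A)\leq r$ and $\sd_P(Z_A)\leq\sigma$ for all $P\in\cP^\circ$, then
\begin{equation}\label{eq:lower}
\sigma\geq c\min\left\{\frac1{\sqrt n},\frac{\sqrt k}{nr}\right\}
\qquad\text{and}\qquad
\sigma\geq c\min\left\{\frac{\ell\sqrt k}{nr},\frac{k^{1/4}}{n^{3/4}}\right\},
\end{equation}
where $c>0$ is universal.
\end{theorem}

The exponent arises from two restrictions, which we describe for $k=1$. First, moving people with no treatment effect from one covariate value to another changes expected welfare by $O(\sigma\sqrt n)$. Second, giving those people an effect of size $\eta$ and random sign raises expected welfare by $O(\sigma\sqrt n\,\eta+\sigma n\eta^2)$, while it raises optimal welfare by order $\eta$. Take $\eta=n^{-1/4}$. If $\sigma$ is much smaller than $n^{-3/4}$, the algorithm's gains in both steps are much smaller than $\eta$, so its regret increases. The two steps can be repeated at each level of a Littlestone tree until the budget is exceeded.

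The last result explains the roles of hedging and of positive stakes. If $L\geq2$, there are points $x_0,x_1$ and two policies in $\Pi$ that both treat $x_0$ and disagree at $x_1$. For $|\theta|\leq1/4$, let $P_\theta$ have outcomes $Y(1)=-Y(0)=\xi/2$, where $(X,\xi)$ equals $(x_0,1)$ with probability $1/4$ and $(x_1,\pm1)$ with probability $(3/4\pm\theta)/2$. Everyone at $x_0$ benefits from treatment.

\begin{proposition}[Hedging is necessary]\label{prop:hedge}
Let $n\geq2$. Suppose $A$ has regret at most $1/64$ under every $P_\theta$, and its treatment probability at $x_0$ is the same for all samples from these populations. Then
\[
\sup_\theta\sd_{P_\theta}(Z_A)\geq\frac1{4\sqrt n\log n}.
\]
If Assumption~\ref{ass:main}(iii) is dropped from the definition of $\cP$, then $\sigma_n(1/64)$ obeys the same lower bound.
\end{proposition}

The first statement applies to $\widehat G$ at every bag size, when ties are resolved in favor of treating $x_0$. The polynomial improvement in Theorem~\ref{thm:bagging} is therefore due to the scalar $\lambda$. It cannot be obtained by tuning or reanalyzing ordinary bagging.

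\section{Discussion}\label{sec:discussion}

Expected welfare and sampling risk depend on different features of a policy class. Refining the grid on which a cutoff is chosen leaves the minimax regret rate unchanged. It raises the least sampling risk in proportion to the number of digits in the cutoff, until that risk reaches $n^{-3/4}$.

The results describe what is feasible, and they do not imply that every researcher should hedge. Hedging gives up welfare to reduce its variance, and mean-variance rankings can conflict with stochastic dominance \citep{mt23}. At a fixed price $\rho$, expected regret eventually dominates Corollary~\ref{cor:ra}. The dichotomy matters when reliability is a constraint or carries a high price.

Several questions remain. For a general class, the two sides of Theorem~\ref{thm:main} can differ by a factor of $d^{1/4}$; trees of intermediate width may close this gap. Our lower bounds do not impose a uniform margin condition, under which faster rates may be possible. Finally, we have not studied computation. Hedged bagging averages over all bags, and the algorithm in Theorem~\ref{thm:stable} is defined through an optimization over martingales.

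\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

This appendix deduces the results of Section~\ref{sec:main} from Theorems~\ref{thm:bagging}--\ref{thm:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c_0=\min\{1/64,\Delta/8\}$ and $C_0\geq1$ sufficiently large. The restriction on $r$ implies $d\leq n$.
\begin{enumerate}
\item \emph{Lower bound.} For each finite $\ell$ with $1\leq\ell\leq L-1$, let $x_0$ be the root of a $(1,\ell+1)$-tree. The policies that treat $x_0$ admit a $(1,\ell)$-tree. Since $L-1\geq L/2$, the second bound in \eqref{eq:lower} gives $\sigma_n(r)\gtrsim\min\{L/(nr),n^{-3/4}\}$.

If $d\geq2$, let $x_0$ be one of the points of a $(d,1)$-tree. The policies that treat it admit a $(d-1,1)$-tree. Thus the first bound in \eqref{eq:lower} applies with $k=\max\{1,d-1\}$ in every case. Because $r\geq\sqrt{d/n}$, it gives $\sigma_n(r)\gtrsim\sqrt d/(nr)$.

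\item \emph{Upper bound from hedged bagging.} Let $m=\lceil\max\{Cd/r^2,\sqrt{dn}\}\rceil$, with $C$ large enough that $\varepsilon\leq r$ and the regret bound in Theorem~\ref{thm:bagging} is at most $r$. We have $d/r^2\leq n/C_0^2$ and $\sqrt{dn}\leq n/C_0$, so $m\leq n/2$ for large $C_0$. Theorem~\ref{thm:bagging} gives $\sigma_n(r)\lesssim\sqrt d/(nr)+d^{1/4}n^{-3/4}$.

\item \emph{Upper bound from the stable maximizer.} It remains to treat the case $L/(nr)\leq d^{1/4}n^{-3/4}$. Then $L/(nr)\leq\sqrt{d/n}\leq r/C_0$. For large $C_0$, Theorem~\ref{thm:stable} with $\delta=r/2$ gives regret at most $r$, so $\sigma_n(r)\lesssim L/(nr)$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Theorem~\ref{thm:main} applies for large $n$. If $L<\infty$, both minima equal $L/(nr)$ once $n\geq(L/r)^4$, and $\sqrt d\leq L$. If $L=\infty$, the term $\sqrt d/(nr)$ is eventually below $n^{-3/4}$.
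\end{proof}

\begin{proof}[Proof of Example~\ref{ex:linear}]
The VC dimensions are $p$ and $p+1$. For rational $c_1,\ldots,c_p\in(0,1)$, the rules $\1\{x_j\leq c_j\text{ for all }j\}$ and $\1\{\sum_jx_j/c_j\leq1\}$ treat the origin. They treat the point at distance $t>0$ along the $j$th axis exactly when $t\leq c_j$. Bisecting the $p$ axes simultaneously produces a $(p,\ell)$-tree for every $\ell$. Theorem~\ref{thm:lower}, with $x_0=0$, $k=p$, and $\ell\to\infty$, gives the lower bound. Theorem~\ref{thm:main} gives the upper bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ra}]
Constants in this proof may depend on $d$.
\begin{enumerate}
\item \emph{Upper bound.} Put $r=C_0\sqrt d\,b_n(\rho)$. If $r>c_0$, treat no one, which gives regret at most one and no variance. Otherwise, Theorem~\ref{thm:main} and the definition of $b_n(\rho)$ give
\[
\rho\sigma_n(r)^2\lesssim\frac\rho{n^2r^2}+\min\left\{\frac{\rho L^2}{n^2r^2},\frac\rho{n^{3/2}}\right\}\lesssim r.
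\]

\item \emph{Lower bound.} Let $v$ be the worst-case risk-aware regret of an algorithm. We may assume $v\leq1/64$. Regret is nonnegative on $\cP^\circ$, so $R_P(A)\leq v$ and $\V_P(Z_A)\leq v/\rho$ there.

Consider the populations of Proposition~\ref{prop:hedge} with $\theta=\pm1/(4\sqrt n)$. By \eqref{eq:slope} below, their expected treatment probabilities at $x_1$ differ by at most $1/2$. Their regrets therefore sum to at least $1/(8\sqrt n)$, and $v\gtrsim n^{-1/2}$.

Now apply Theorem~\ref{thm:lower} with $k=1$, $r=v$, and $\sigma^2=v/\rho$. Its first bound gives $v/\rho\gtrsim(nv)^{-2}$. Its second gives $v/\rho\gtrsim\min\{L^2(nv)^{-2},n^{-3/2}\}$. Together, the three inequalities give $v\gtrsim b_n(\rho)$.\qedhere
\end{enumerate}
\end{proof}

\section{Proofs for Section~\ref{sec:algorithms}}\label{app:algorithms}

For an observation $s$ with covariate $x$ and score $\xi$, let $f_G(s)=\xi G(x)$. We write $Pf$ for the mean of $f$ at one observation, $P_mf$ for its average over $S_1,\ldots,S_m$, and $\|\cdot\|_p$ for the $L_p$ norm.

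We use the standard consequences of bounded differences. If replacing any one of $n$ independent arguments changes a function by at most $\beta$, then its variance is at most $n\beta^2/4$, and its centered $L_4$ norm is at most a universal multiple of $\beta\sqrt n$.

\subsection{Hedged bagging}

We need two classical results. First, there is a universal $K\geq1$ such that every bounded measurable $w$ satisfies
\begin{equation}\label{eq:maximal}
\E\sup_{\pi\in\Pi}|(P_m-P)(wf_\pi)|\leq K\sqrt{d/m}\,\|w\|_2=\varepsilon\|w\|_2.
\end{equation}
This is the uniform entropy bound with envelope $|w|$ \citep[Theorems~2.6.4 and~2.14.1]{vdvw}.

Second, let $U$ average a square-integrable kernel $H$ over all ordered $j$-tuples of distinct observations. Then
\begin{equation}\label{eq:hoeffding}
\V(U)\leq\frac{\V\{\iota(S_1)\}}n+\left(\frac jn\right)^2\V(H),\qquad
\iota(s)=\sum_{i=1}^j\E(H\mid S_i=s).
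\end{equation}
Indeed, in the decomposition of \citet{hoeffding} for the symmetrized kernel, averaging multiplies the variance of order $i$ by $\binom ji/\binom ni\leq(j/n)^i$. The first term in \eqref{eq:hoeffding} is the exact contribution of order one.

\begin{lemma}[First-order cancellation]\label{lem:cancel}
Let $N=O-W(\widehat G)$. Then $\V(T-N)\leq64\varepsilon^2/n+8m/n^2$.
\end{lemma}

\begin{proof}
Let $F=\max_{\pi\in\Pi}\sum_{i\leq m}f_\pi(S_i)$, with maximizer $\widehat\pi$. Let $F^s$ and $\widehat\pi^s$ be the same objects after $S_1$ is replaced by a fixed observation $s$. Define
\[
\varphi(s)=\E(F^s),\qquad \bar f(s)=\E\{f_{\widehat\pi}(s)\},\qquad w(s)=\E\{f_{\widehat\pi^s}(s)\}-\bar f(s).
\]
\begin{enumerate}
\item \emph{Reduction to one observation.} The statistic $T-N$ averages
\[
H=\widehat W_I(\widehat\pi_I)-\{\widehat W_J(\widehat\pi_I)-W(\widehat\pi_I)\}
\]
over disjoint sets $I,J$ of size $m$. The first term has bounded differences $2/m$. Given the observations in $I$, the term in braces has mean zero and variance at most $1/m$. Hence $\V(H)\leq2/m$. The positions in $I$ contribute $\varphi$ to $\iota$, and the positions in $J$ contribute a constant minus $\bar f$. By \eqref{eq:hoeffding} with $j=2m$,
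\[
\V(T-N)\leq\frac{\V\{(\varphi-\bar f)(S_1)\}}n+\frac{8m}{n^2}.
\]

\item \emph{An envelope inequality.} Optimality of the two maximizers gives
\[
f_{\widehat\pi}(s)-f_{\widehat\pi}(S_1)\leq F^s-F\leq f_{\widehat\pi^s}(s)-f_{\widehat\pi^s}(S_1).
\]
By symmetry, $\E\{f_{\widehat\pi}(S_1)\}=\E(T)$. Also, $\widehat\pi^s$ is independent of $S_1$. Taking expectations shows that $b=\varphi-\bar f-\E(F)+\E(T)$ satisfies
\[
0\leq b(s)\leq w(s)+\E(T)-\E\{W(\widehat\pi^s)\}.
\]
Inequality \eqref{eq:maximal} with weight one gives $\E(T)\leq W^\star+\varepsilon$. Replacing $S_1$ by $s$ changes every empirical welfare by at most $2/m$, so $\E\{W(\widehat\pi^s)\}\geq W^\star-2(\varepsilon+2/m)$. Since $1/m\leq\varepsilon$, we obtain $0\leq b\leq w+7\varepsilon$.

\item \emph{The effect of an observation on its own treatment.} Condition on $S_1$ and use symmetry again:
\[
\|w\|_2^2=\E\{w(S_1)f_{\widehat\pi}(S_1)\}-\E\{P(wf_{\widehat\pi})\}
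=\E\{(P_m-P)(wf_{\widehat\pi})\}\leq\varepsilon\|w\|_2.
\]
The last step is \eqref{eq:maximal}, which applies because $w$ is bounded and nonrandom. Thus $\|w\|_2\leq\varepsilon$ and $\|b\|_2\leq8\varepsilon$. Since $b$ and $\varphi-\bar f$ differ by a constant, Step~1 completes the proof.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bagging}]
Welfare is $Z=\lambda(O-N)$, so
\begin{equation}\label{eq:decomp}
Z=(T-N)-2\varepsilon+\mathrm{rem},\qquad
\mathrm{rem}=\{\lambda O-(T-2\varepsilon)\}+(1-\lambda)N.
\end{equation}
We show that the remainder is small.
\begin{enumerate}
\item \emph{Concentration.} Let $\cD=\E_I\sup_{\pi\in\Pi}|\widehat W_I(\pi)-W(\pi)|$. Then $\E(\cD)\leq\varepsilon$. An observation belongs to a fraction $m/n$ of the bags, so $\cD$ has bounded differences $2/n$.

Given the observations in $I$, the error $\widehat W_{I^c}(\widehat\pi_I)-W(\widehat\pi_I)$ is an average of at least $n/2$ independent, bounded, centered variables. Hence $\E(N)=0$, and the triangle inequality over bags gives $\|N\|_4\lesssim n^{-1/2}$. Therefore $\zeta=|\cD-\E(\cD)|+|N|$ satisfies $\|\zeta\|_4\lesssim n^{-1/2}$. Finally, $|T-W^\star|\leq\cD$ and $|T-W(\widehat G)|\leq\cD$, which imply
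\[
T\geq\Delta-\varepsilon-\zeta,\qquad |T-O|\leq\varepsilon+\zeta.
\]

\item \emph{The remainder.} If $\zeta\leq\varepsilon$, then $\Delta/2\leq T-2\varepsilon\leq O\leq T+2\varepsilon$. In this case $\lambda O=T-2\varepsilon$ and $1-\lambda\leq8\varepsilon/\Delta$. If $\zeta>\varepsilon$, comparison with the choice $\lambda=1$ gives $|\lambda O-(T-2\varepsilon)|\leq3\varepsilon+\zeta$, so $|\mathrm{rem}|\leq5\zeta$. In both cases,
\[
|\mathrm{rem}|\leq\frac{8\varepsilon}\Delta|N|+\frac{5\zeta^2}\varepsilon,
\qquad\text{and hence}\qquad
\|\mathrm{rem}\|_2\lesssim\frac\varepsilon{\sqrt n}+\frac1{n\varepsilon}.
\]

\item \emph{Conclusion.} Since $\varepsilon\geq m^{-1/2}$, we have $1/(n\varepsilon)\leq\sqrt m/n\leq\varepsilon$. Lemma~\ref{lem:cancel} and \eqref{eq:decomp} give $\sd(Z)\lesssim\varepsilon/\sqrt n+\sqrt m/n$. Because $\E(T)\geq W^\star$ and $\E(N)=0$, regret is at most $2\varepsilon+\|\mathrm{rem}\|_2\lesssim\varepsilon$.\qedhere
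\end{enumerate}
\end{proof}

\subsection{A stable welfare maximizer}\label{app:stable}

The first lemma bounds the variance of a stable penalized maximizer. Its proof follows ideas of \citet{fv} and \citet{kz}. Here $\widehat W_S$ denotes empirical welfare on the full sample $S$.

\begin{lemma}[Stable maximizers]\label{lem:maximizer}
Suppose replacing one observation changes $A(S)$ by at most $\gamma$ at every $x$. Suppose also that a bounded measurable penalty $\omega$ satisfies
\[
\widehat W_S\{A(S)\}-\omega(S)\geq\widehat W_S\{A(S')\}-\omega(S')\quad\text{for all samples }S,S'.
\]
Then $\sd\{Z_A-\omega(S)\}\leq6\gamma$.
\end{lemma}

\begin{proof}
Let $\bar f(s)=\E\{f_{A(S)}(s)\}$ and $e_S=f_{A(S)}-\bar f$. Bounded differences give $\E\{e_S(s)^2\}\leq n\gamma^2/4$ for each $s$. With $T_0(S)=P_ne_S-\omega(S)$,
\[
Z_A-\omega(S)=P\bar f+T_0(S)-(P_n-P)e_S.
\]
\begin{enumerate}
\item \emph{The term $T_0$.} Let $S^i$ replace $S_i$ by an independent copy $S_i'$. Optimality at the sample $S^i$ gives
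\[
T_0(S)-T_0(S^i)\leq\{e_S(S_i)-e_S(S_i')\}/n.
\]
We have $\|e_S(S_i')\|_2\leq\gamma\sqrt n/2$ and $\|e_S(S_i)\|_2\leq\|e_{S^i}(S_i)\|_2+\gamma\leq\gamma\sqrt n/2+\gamma$. The Efron--Stein inequality yields
\[
\V(T_0)\leq\sum_i\E[\{T_0(S)-T_0(S^i)\}_+^2]\leq4\gamma^2.
\]

\item \emph{The term $(P_n-P)e_S$.} Let $\E_i$ integrate over $S_i$ alone. Put $e_i(s)=\E_i\{e_S(s)\}$ and $\phi_i=e_i(S_i)-Pe_i$. Stability gives
\[
\Bigl|(P_n-P)e_S-\frac1n\sum_i\phi_i\Bigr|\leq2\gamma.
\]
Moreover, $\E_i\phi_i=0$ and $\E(\phi_i^2)\leq n\gamma^2/4$. For $j\neq i$, replacing $S_j$ changes $\phi_i$ by at most $2\gamma$, so $\|\phi_i-\E_j\phi_i\|_2\leq\gamma$. Therefore
\[
\E(\phi_i\phi_j)=\E\{(\phi_i-\E_j\phi_i)(\phi_j-\E_i\phi_j)\}\leq\gamma^2.
\]
It follows that $\|n^{-1}\sum_i\phi_i\|_2^2\leq5\gamma^2/4$ and $\|(P_n-P)e_S\|_2\leq4\gamma$. Adding the bounds from the two steps proves the claim.\qedhere
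\end{enumerate}
\end{proof}

We next smooth the optimal value. Let $\mathcal M$ be the space of finitely supported signed measures on $\cX$. Write $\delta_x$ for a point mass, $\|\mu\|=\sum_x|\mu(x)|$, and $\langle\mu,G\rangle=\sum_x\mu(x)G(x)$. Define
\[
h(\mu)=\max_{\pi\in\Pi\cup\{0\}}\langle\mu,\pi\rangle.
\]
This function is sublinear, and $0\leq h(\mu)\leq\|\mu\|$.

The class $\Pi\cup\{0\}$ has Littlestone dimension at most $L+1\leq2L$. The sequential Rademacher bound of \citet{alon}, which underlies their Theorem~2.4, therefore gives a universal $C$ such that
\begin{equation}\label{eq:alon}
\E\,h\Bigl(\sum_{t=1}^J\epsilon_t\delta_{x_t}\Bigr)\leq C\sqrt{LJ}
\end{equation}
for every $J$, whenever the $\epsilon_t$ are independent fair signs and each $x_t$ is a function of the earlier signs.

\begin{lemma}[Smoothing]\label{lem:smooth}
For $\delta\in(0,1/2]$, there is a convex function $\Phi$ on $\mathcal M$ with $h\leq\Phi\leq h+\delta$ that is differentiable on every finite-dimensional subspace. Its gradient $\nabla\Phi(\mu)$ is a function from $\cX$ to $[0,1]$, and
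\[
\|\nabla\Phi(\mu)-\nabla\Phi(\mu')\|_\infty\lesssim(L/\delta)\|\mu-\mu'\|.
\]
\end{lemma}

\begin{proof}
Consider finite martingales $M=\sum_t\epsilon_tw_t\delta_{x_t}$, where $w_t\geq0$ and $x_t$ are functions of the earlier signs. Put $v(M)=\E\sum_tw_t^2$.
\begin{enumerate}
\item \emph{A weighted form of \eqref{eq:alon}.} We claim that $\E\,h(M)\leq C_1\sqrt{Lv(M)}$ for a universal $C_1$. Only finitely many weights occur. By continuity and homogeneity, we may assume that they are positive integers.

Realize each increment by a simple random walk with steps $\pm\delta_{x_t}$, stopped upon reaching $\pm w_t\delta_{x_t}$. The exit side is a fair sign, and the expected duration is $w_t^2$. Thus $M$ has the law of a martingale with unit weights, stopped at a time $\tau$ with $\E(\tau)=v(M)\geq1$. Continue this martingale arbitrarily after $\tau$.

Divide time into blocks of length $J=\lceil v(M)\rceil$. Condition on the history at the start of a block that begins before $\tau$. By Jensen's inequality, the expected value of $h$ at the stopped increment over the block is at most its expected value at the full increment. By \eqref{eq:alon}, this is at most $C\sqrt{LJ}$. The expected number of such blocks is $\E\lceil\tau/J\rceil\leq2$. Subadditivity of $h$ proves the claim.

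\item \emph{The construction.} Following \citet{pisier}, set
\[
\Phi(\mu)=\sup_M\{\E\,h(\mu+M)-\kappa v(M)\},\qquad\kappa=\frac{C_1^2L}{4\delta}.
\]
This is a supremum of convex functions. The choice $M=0$ gives $\Phi\geq h$. Step~1 gives $\Phi\leq h+\sup_{v\geq0}(C_1\sqrt{Lv}-\kappa v)=h+\delta$. For $w\geq0$, the inequalities $0\leq\Phi(\mu+w\delta_x)-\Phi(\mu)\leq w$ are inherited from $h$.

\item \emph{Smoothness.} One admissible martingale first moves by $\pm w\delta_x$ and then follows a nearly optimal martingale on each branch. Hence
\[
\Phi(\mu+\eta)+\Phi(\mu-\eta)-2\Phi(\mu)\leq2\kappa\|\eta\|^2
\]
for $\eta=\pm w\delta_x$. Every $\eta$ of norm $w$ is a convex combination of such measures, so the inequality holds for all $\eta\in\mathcal M$. The one-sided directional derivatives of $\Phi$ therefore agree. By convexity, $\Phi$ is differentiable on finite-dimensional subspaces, and
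\[
0\leq\Phi(\mu+\eta)-\Phi(\mu)-\langle\eta,\nabla\Phi(\mu)\rangle\leq2\kappa\|\eta\|^2.
\]
Step~2 places the gradient in $[0,1]$. If $\|\eta\|=\|\mu'-\mu\|=w$, the last display gives
\[
\langle\eta,\nabla\Phi(\mu')\rangle\leq\Phi(\mu'+\eta)-\Phi(\mu')\leq\langle\eta,\nabla\Phi(\mu)\rangle+8\kappa w^2.
\]
Taking $\eta=\pm w\delta_x$ shows that the gradient is $8\kappa$-Lipschitz.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
We make $\Phi$ homogeneous, so that the penalty in Lemma~\ref{lem:maximizer} is almost always constant.
\begin{enumerate}
\item \emph{Homogenization.} Let $q(\mu)=\inf\{t>0:\Phi(\mu/t)\leq1\}$. This is the gauge of a convex set lying between $\{h\leq1-\delta\}$ and $\{h\leq1\}$. Thus $q$ is sublinear and $h\leq q\leq h/(1-\delta)$. In particular, $q$ is $2$-Lipschitz.

When $q(\mu)>0$, put
\[
\nu=\mu/q(\mu),\qquad a=\langle\nu,\nabla\Phi(\nu)\rangle,\qquad g_\mu=\nabla\Phi(\nu)/a.
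\]
Then $\Phi(\nu)=1$, and convexity gives $a\geq\Phi(\nu)-\Phi(0)\geq1-\delta$. When $q(\mu)=0$, put $g_\mu=0$. In either case,
\begin{equation}\label{eq:support}
\langle\mu,g_\mu\rangle=q(\mu),\qquad\langle\mu',g_\mu\rangle\leq q(\mu')\quad\text{for all }\mu'\in\mathcal M.
\end{equation}
To check the inequality when $q(\mu)>0$, suppose $\Phi(\mu'/t)\leq1$. Convexity gives $\langle\mu'/t-\nu,\nabla\Phi(\nu)\rangle\leq0$, which says $\langle\mu',g_\mu\rangle\leq t$.

\item \emph{The algorithm.} Let $\lambda(\mu)$ be $4q(\mu)/\Delta-1$, truncated to $[0,1]$. It maximizes $\lambda q(\mu)-(\Delta/4)(\lambda+\lambda^2/2)$ over $\lambda\in[0,1]$. With $\widehat\mu=n^{-1}\sum_i\xi_i\delta_{X_i}$ and $\widehat\lambda=\lambda(\widehat\mu)$, define
\[
A(S)=(1-\delta)\widehat\lambda\,g_{\widehat\mu},\qquad
\omega(S)=(1-\delta)\frac\Delta4\Bigl(\widehat\lambda+\frac{\widehat\lambda^2}2\Bigr).
\]
Both take values in $[0,1]$. By \eqref{eq:support} and the choice of $\widehat\lambda$, they satisfy the optimality condition of Lemma~\ref{lem:maximizer}.

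As a function of finitely many atoms and weights, $\Phi$ is a supremum of a Borel function over a Borel space. It is therefore universally measurable \citep[Proposition~7.47]{bertsekas}. The maps $A$ and $\omega$ are obtained from it by countable limits and compositions, so they are universally measurable too.

\item \emph{Stability.} On the set $\{\|\mu\|\leq1,\ q(\mu)\geq\Delta/4\}$, we have $\|\nu\|\leq4/\Delta$, and $\nu$ is $(4/\Delta+32/\Delta^2)$-Lipschitz in $\mu$. By Lemma~\ref{lem:smooth}, both $\nabla\Phi(\nu)$ and $a$ have Lipschitz constants $\lesssim L/\delta$ on this set. Since $a\geq1/2$, so does $g_\mu$, in the supremum norm.

The factor $\lambda(\mu)$ is $(8/\Delta)$-Lipschitz and vanishes when $q(\mu)\leq\Delta/4$. Also $\|g_\mu\|_\infty\leq2$. Hence $\lambda(\mu)g_\mu$ has Lipschitz constant $\lesssim L/\delta$ on the whole unit ball. Replacing one observation moves $\widehat\mu$ by at most $2/n$, which gives $\gamma\lesssim L/(n\delta)$.

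\item \emph{Sampling risk and regret.} Choose $\pi\in\Pi$ with $W(\pi)\geq3\Delta/4$. If $\widehat\lambda<1$, then $\widehat W_S(\pi)\leq q(\widehat\mu)<\Delta/2$. Hoeffding's inequality gives
\[
\Pp(\widehat\lambda<1)\leq\exp(-n\Delta^2/32)\lesssim n^{-2}.
\]
Thus $\sd\{\omega(S)\}\lesssim1/n$, and Lemma~\ref{lem:maximizer} gives $\sd(Z_A)\lesssim L/(n\delta)$.

Replacing $S_i$ by an independent copy in $A(S)$ shows that $\E\{f_{A(S)}(S_i)\}\leq\E(Z_A)+\gamma$. Moreover,
\[
\widehat W_S\{A(S)\}=(1-\delta)\widehat\lambda\,q(\widehat\mu)\geq h(\widehat\mu)-\delta-\1\{\widehat\lambda<1\}.
\]
Since $\E\,h(\widehat\mu)\geq W^\star$, regret is at most $\delta+\gamma+\Pp(\widehat\lambda<1)$.\qedhere
\end{enumerate}
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

All populations in this appendix have $Y(1)=-Y(0)=\xi/2$ with $\xi\in\{-1,1\}$. The observed score then equals $\xi$, and $D$ is independent of $(X,\xi)$. Averaging the algorithm over $D_1,\ldots,D_n$ preserves its mean welfare and does not increase its variance. We may therefore identify an observation with $(X,\xi)$, and a population with a finitely supported law on $\cX\times\{-1,1\}$. Define
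\[
\mu_P(x)=P(x,1)-P(x,-1),\qquad g_P(x)=\E_P[\{A(S)\}(x)],\qquad u(P)=\sum_x\mu_P(x)g_P(x).
\]
Thus $u(P)$ is expected welfare. Membership of $P$ in $\cP^\circ$ depends only on $\mu_P$, and on this class
\[
R_P(A)=\sum_x\{\mu_P(x)\}_+-u(P)\geq0.
\]

\subsection{Two restrictions on algorithms with low sampling risk}

In both lemmas, assume $\sd_P(Z_A)\leq\sigma$ for every $P\in\cP^\circ$.

\begin{lemma}[Moving a group with no effect]\label{lem:move}
If $P,P'\in\cP^\circ$ and $\mu_P=\mu_{P'}$, then $|R_P(A)-R_{P'}(A)|\leq4\sigma\sqrt n$.
\end{lemma}

\begin{proof}
The mixtures $P_t=(1-t)P+tP'$ share the same $\mu$. They belong to $\cP^\circ$, have the same $W^\star$, and assign the same welfare to each policy. For $0<t<1$, the Fisher information of one observation is
\[
\sum_s\frac{\{P'(s)-P(s)\}^2}{P_t(s)}\leq\sum_s\frac{P'(s)^2+P(s)^2}{P_t(s)}\leq\frac1t+\frac1{1-t}=\frac1{t(1-t)}.
\]
The derivative of $u(P_t)$ is the covariance of $Z_A$ with the derivative of the sample log-likelihood. Its absolute value is at most $\sigma\sqrt{n/\{t(1-t)\}}$. The integral of this bound over $(0,1)$ is at most $4\sigma\sqrt n$.
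\end{proof}

Next, fix distinct points $x_1,\ldots,x_k$ and a finitely supported measure $Q$ on $\cX\times\{-1,1\}$ that gives them no mass. Let $Q$ have total mass $1-w\leq1/2$. For $\theta\in[-1/4,1/4]^k$, define
\begin{equation}\label{eq:family}
P_\theta=Q+\sum_{j=1}^k\sum_{y=\pm1}\frac{w+y\theta_j}{2k}\,\delta_{(x_j,y)}.
\end{equation}
We index $\mu$, $g$, $u$, and $R$ by $\theta$. Note that $\mu_\theta(x_j)=\theta_j/k$.

\begin{lemma}[Introducing a small effect]\label{lem:effect}
Suppose every $P_\theta$ belongs to $\cP^\circ$. For each $\eta\in(0,1/4]$, there is $\theta\in[-\eta,\eta]^k$ such that
\[
R_\theta(A)\geq R_0(A)+\frac\eta4-4\eta\sigma\sqrt n-\frac{2\eta^2\sigma n}{\sqrt k}.
\]
\end{lemma}

\begin{proof}
The functions $g_\theta(x)$ are polynomials in $\theta$. With $\partial_j=\partial/\partial\theta_j$, put
\[
a_j(\theta)=\sum_x\mu_\theta(x)\,\partial_jg_\theta(x),\qquad
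b_j(\theta)=\sum_x\mu_\theta(x)\,\partial_j^2g_\theta(x).
\]
\begin{enumerate}
\item \emph{Information inequalities.} Let $\psi_j(x,y)=y\1\{x=x_j\}/(w+y\theta_j)$. These functions have mean zero and disjoint supports, and
\[
\E_\theta(\psi_j^2)=\frac w{k(w^2-\theta_j^2)}\leq\frac3k.
\]
Because $P_\theta$ is affine in $\theta$, the first and second derivatives of the sample likelihood in $\theta_j$, divided by the likelihood, are
\[
\Lambda_j=\sum_i\psi_j(S_i),\qquad\Lambda_j'=\sum_{i\neq i'}\psi_j(S_i)\psi_j(S_{i'}).
\]
Thus $a_j=\Cov_\theta(Z_A,\Lambda_j)$ and $b_j=\Cov_\theta(Z_A,\Lambda_j')$. The $\Lambda_j$ are uncorrelated, with variances at most $3n/k$. The $\Lambda_j'$ are uncorrelated, with variances $2n(n-1)\{\E_\theta(\psi_j^2)\}^2\leq18n^2/k^2$. For every $v\in[-1,1]^k$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:info}
\Bigl|\sum_jv_ja_j(\theta)\Bigr|\leq\sigma\sqrt{3n},\qquad
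\Bigl|\sum_jv_jb_j(\theta)\Bigr|\leq\sigma n\sqrt{18/k}.
\end{equation}

\item \emph{The gain in expected welfare.} The product rule gives
\[
\partial_ju=\frac{g_\theta(x_j)}k+a_j,\qquad
\partial_j\Bigl\{\frac{g_\theta(x_j)}k-a_j\Bigr\}=-b_j.
\]
Let $U$ be uniform on $[-1,1]^k$. For a smooth function $\phi$, integration by parts gives $\E\{U_j\phi(tU)\}=(t/2)\E\{(1-U_j^2)\,\partial_j\phi(tU)\}$. Apply this identity to $\phi=g_\theta(x_j)/k-a_j$. For $0\leq t\leq\eta$,
\[
\frac{\mathrm d}{\mathrm dt}\E\{u(tU)\}=2\,\E\sum_jU_ja_j(tU)-\frac t2\,\E\sum_j(1-U_j^2)b_j(tU).
\]
Using \eqref{eq:info} at each value of $U$ and integrating over $t$ yields
\[
\E\{u(\eta U)\}-u(0)\leq2\sqrt3\,\eta\sigma\sqrt n+\frac{\sqrt{18}}4\,\frac{\eta^2\sigma n}{\sqrt k}
\leq4\eta\sigma\sqrt n+\frac{2\eta^2\sigma n}{\sqrt k}.
\]

\item \emph{The gain in optimal welfare.} Passing from $0$ to $\eta U$ raises $W^\star$ by $k^{-1}\sum_j(\eta U_j)_+$, which has mean $\eta/4$. The claimed inequality thus holds on average over $\theta=\eta U$, and hence for some $\theta$.\qedhere
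\end{enumerate}
\end{proof}

\subsection{Lower bound for all algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an integer $1\leq J\leq\ell$ and $\eta>0$ with $J\eta\leq1/4$. We construct populations in $J$ rounds.
\begin{enumerate}
\item \emph{Descending the tree.} Start with $Q_1=\frac14\delta_{(x_0,1)}$ and $\Pi_1=\{\pi\in\Pi:\pi(x_0)=1\}$. At the start of round $t$, we maintain three properties:
\begin{itemize}
\item $Q_t\geq Q_1$, and $Q_t$ has mass at most $1/4+(t-1)\eta\leq1/2$.
\item If $Q_t(x,y)>0$, then every $\pi\in\Pi_t$ has $\pi(x)=\1\{y=1\}$.
\item $\Pi_t$ admits a $(k,\ell-t+1)$-tree.
\end{itemize}
Let $x_1,\ldots,x_k$ be the points at the root of that tree. The class $\Pi_t$ realizes every pattern on them. They are therefore distinct, and $Q_t$ gives them no mass. Form the family \eqref{eq:family} with $Q=Q_t$, and call it $P^t_\theta$. For each $\theta$, some member of $\Pi_t$ is optimal among all policies, and its welfare is at least $1/4$. Hence $P^t_\theta\in\cP^\circ$.

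Let $\theta^t$ be the vector supplied by Lemma~\ref{lem:effect}. Put $y_j=1$ if $\theta^t_j\geq0$ and $y_j=-1$ otherwise. Set
\[
Q_{t+1}=Q_t+\sum_j\frac{|\theta_j^t|}k\,\delta_{(x_j,y_j)},\qquad
\Pi_{t+1}=\bigl\{\pi\in\Pi_t:\pi(x_j)=\1\{y_j=1\}\text{ for all }j\bigr\}.
\]
The three properties are preserved.

\item \emph{Accumulating regret.} For $t<J$, the populations $P^t_{\theta^t}$ and $P^{t+1}_0$ have the same $\mu$, so Lemma~\ref{lem:move} applies between rounds. Regret is nonnegative at $P_0^1$ and at most $r$ at $P^J_{\theta^J}$. Summing the changes gives
\begin{equation}\label{eq:master}
r\geq J\left(\frac\eta4-4\eta\sigma\sqrt n-\frac{2\eta^2\sigma n}{\sqrt k}\right)-4(J-1)\sigma\sqrt n.
\end{equation}

\item \emph{One round.} Take $J=1$ and $\eta=8r$. Then \eqref{eq:master} becomes $1\leq32\sigma\sqrt n+128\sigma nr/\sqrt k$. This proves the first bound in \eqref{eq:lower}.

\item \emph{Many rounds.} Take
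\[
\eta=\max\left\{\frac{8r}\ell,\ \frac14\left(\frac kn\right)^{1/4}\right\},\qquad J=\lceil8r/\eta\rceil.
\]
Then $\eta\leq1/4$ and $J\leq\ell$. If $J\geq2$, then $\eta<8r$ and $J\eta\leq16r\leq1/4$. The choice is therefore admissible. Divide \eqref{eq:master} by $J$, and use $r/J\leq\eta/8$ and $4\eta\leq1$:
\[
\frac\eta8\leq5\sigma\sqrt n+\frac{2\eta^2\sigma n}{\sqrt k}.
\]
Consequently,
\[
\sigma\geq\min\left\{\frac\eta{80\sqrt n},\frac{\sqrt k}{32n\eta}\right\}
\geq\frac1{320}\min\left\{\frac{\ell\sqrt k}{nr},\frac{k^{1/4}}{n^{3/4}}\right\}.\qedhere
\]
\end{enumerate}
\end{proof}

\subsection{Hedging is necessary}

\begin{proof}[Proof of Proposition~\ref{prop:hedge}]
The populations are those in \eqref{eq:family} with $k=1$ and $Q=\frac14\delta_{(x_0,1)}$. Write $g(\theta)=g_\theta(x_1)$ and $\sigma=\sup_\theta\sd_{P_\theta}(Z_A)$. A treatment probability has variance at most $1/4$, so every algorithm satisfies
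\begin{equation}\label{eq:slope}
|g'(\theta)|=\bigl|\Cov_\theta[\{A(S)\}(x_1),\Lambda_1]\bigr|\leq\sqrt{3n}/2.
\end{equation}
By hypothesis $g_\theta(x_0)$ is constant. Hence $a_1(\theta)=\theta g'(\theta)$, and \eqref{eq:info} gives $|\theta g'(\theta)|\leq\sigma\sqrt{3n}$.

The regret bound forces $g(1/4)\geq15/16$ and $g(-1/4)\leq1/16$. Use \eqref{eq:slope} when $|\theta|\leq1/(4\sqrt n)$, and the bound on $|\theta g'(\theta)|$ elsewhere. Then
\[
\frac78\leq\int_{-1/4}^{1/4}|g'(\theta)|\dd\theta\leq\frac{\sqrt3}4+\sigma\sqrt{3n}\log n,
\]
which implies $\sigma\geq1/(4\sqrt n\log n)$.

Without Assumption~\ref{ass:main}(iii), we may take $Q=0$ and $w=1$. Then $a_1(\theta)=\theta g'(\theta)$ for every algorithm, and the same calculation applies.
\end{proof}

\end{document}
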